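# Worst-Case Detection Rates for Location-Scale Change Points via Rank Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based change point methods often monitor only a few scores, on the grounds that the changes of interest are in location or scale. We ask how small such a change can be, in Kolmogorov distance, and still be found whatever the shape of the distribution. We consider $n$ independent continuous observations with one change at a fixed fraction of the sequence. The statistic is the standardised cumulative sum of a fixed number $d$ of rank scores, none dominated by a single rank.

The worst-case rate of the Mann–Whitney and Mood statistic used by WBS-Lepage is exactly $n^{-1/6}$, compared with $n^{-1/2}$ for Kolmogorov–Smirnov statistics. No other pair of scores does better, and neither does any fixed number of smooth scores. For $d\ge2$, no choice of $d$ scores improves on $n^{-d/(4d+4)}$, even if the scores depend on $n$. However, three fractal scores beat the exponent $1/6$, and $d$ such scores come within $O(d^{-1/3}\log d)$ of $1/4$. The supremum of the achievable exponents is therefore $1/4$, and it is not attained. We also give symmetric unimodal scale changes, of any order below $n^{-1/6}$, which leave the Lepage statistics on all subintervals asymptotically unchanged.

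## 1 Introduction

In the location-scale change point problem, independent observations $Y_1,\dots,Y_n$ satisfy

$$
Y_i\sim F\quad(i\le\tau),\qquad Y_i\sim G\quad(i>\tau),\qquad G(x)=F\Big(\frac{x-\mu}{\sigma}\Big),
$$

where $\tau$, $\mu$, $\sigma>0$ and the continuous distribution $F$ are unknown. The WBS-Lepage procedure of Ross (2021) searches for such changes using two rank statistics, the Mann–Whitney statistic for location and the Mood statistic for scale. It maximises the sum of their standardised squares over random intervals, in the manner of Fryzlewicz (2014). Ross proves that the single-split estimator is consistent for a fixed pair $(F,G)$ whenever one of two population contrasts, $\delta_U$ and $\delta_M$, is nonzero. Since the shape of $F$ is left unspecified, it is natural to ask whether this guarantee can be made uniform in $F$, and whether other scores would improve it.

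Earlier work bearing on these questions is of three kinds. First, there are results for fixed alternatives. The Mann–Whitney and Mood combination is equivalent to the Cucconi test, whose consistency for the location-scale problem is classical (see Marozzi, 2009). Peng et al. (2026) use the same two scores to build confidence sets for a change point, with a length guarantee for the location score.

Secondly, some methods compare entire empirical distribution functions (Carlstein, 1988; Dümbgen, 1991). Padilla et al. (2021) show that, up to logarithms, the Kolmogorov–Smirnov statistic finds changes of size $\kappa=\sup_x|F(x)-G(x)|$ down to the optimal order $n^{-1/2}$ when segment lengths are proportional to $n$.

Thirdly, there are results on the limitations of particular tests. Janssen (2000) shows that local power is concentrated in finitely many directions, and Grendar (2026) describes the blind spots of standard tests under unrestricted alternatives. Closest to our work are Chapman (1958) and Doksum (1966), who study minimum power at a given Kolmogorov distance over *stochastically ordered* alternatives. There $|\delta_U|\ge\kappa^2/2$, so a single score achieves the rate $n^{-1/4}$. A change in scale makes $F$ and $G$ cross, and this argument no longer applies.

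This paper treats the location-scale case, with $\tau/n$ converging to a point of $(0,1)$. Let $\beta_d$ be the supremum of the exponents $\beta$ for which a cumulative sum statistic with at most $d$ scores finds every location-scale change of size at least $n^{-\beta}$. Precise definitions are in Section 2.1. We prove that

$$
\beta_2=\frac16<\beta_3,\qquad\qquad \frac14-\frac{C\log d}{d^{1/3}}\;\le\;\beta_d\;\le\;\frac{d}{4d+4}\quad(d\ge2),
\tag{1}
$$

where $C$ is an absolute constant. The pair used by WBS-Lepage attains $\beta_2$. It needs of order $\kappa^{-6}$ observations in the worst case, and no fixed number of scores reduces this to $\kappa^{-4}$. By contrast, the original statistic of Lepage (1971), which has an Ansari–Bradley component, has no uniform rate at all.

Section 2 defines the statistics and establishes (1). Section 3 gives an explicit example for the random-interval search, and Section 4 discusses the scope of the results. The longer arguments are in the appendices.

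## 2 Methodology

### 2.1 Rank-Score Statistics for a Single Change Point

Fix $\alpha\in(0,1)$ and $0<\varepsilon<\theta<1-\varepsilon$. Put $\tau=\lfloor\theta n\rfloor$ and $\theta_n=\tau/n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and $C$ for constants that do not depend on $n$.

A *system of $d$ scores* is a sequence of maps $a_n:\{1,\dots,n\}\to\mathbb R^d$, defined for large $n$, such that

$$
\sum_r a_n(r)=0,\qquad \frac1n\sum_r a_n(r)a_n(r)^{\mathsf T}=I_d,\qquad \max_r|a_n(r)|^2=o(n).
$$

The first two conditions are a standardisation. The third is Noether's condition that no single rank dominates. With $R_i$ the rank of $Y_i$, define

$$
S_k=\sum_{i\le k}a_n(R_i),\qquad Q_k=\frac{n-1}{k(n-k)}|S_k|^2,\qquad T_n=\max_{\varepsilon n\le k\le(1-\varepsilon)n}Q_k .
$$

The test rejects when $T_n$ exceeds its null $(1-\alpha)$ quantile, and the estimator $\hat\tau_n$ is any maximising $k$. For the standardised versions of $r$ and $\{r-(n+1)/2\}^2$, the statistic $Q_k$ is the statistic $L^k_{1,n}$ of Ross (2021). We call this the Lepage statistic.

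Let $\mathcal P(\kappa)$ be the set of location-scale pairs with $\|F-G\|\ge\kappa$.

- A system **resolves** $\kappa_n$ if, for every sequence $(F_n,G_n)\in\mathcal P(\kappa_n)$, the rejection probability tends to one and $\hat\tau_n/n\xrightarrow{p}\theta$.
- A system **misses** $\kappa_n$ if there are pairs $(F_n,G_n)\in\mathcal P(\kappa_n)$, for large $n$, with $G_n(x)=F_n(x/2)$, for which the rejection probability tends to $\alpha$ and $\hat\tau_n/n$ is inconsistent.

Thus $\beta_d$ is the supremum of the $\beta$ for which some system of at most $d$ scores resolves $n^{-\beta}$.

When there is no change,

$$
n^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\mathbb B(t),
\tag{2}
$$

where $\mathbb B$ is a standard $d$-dimensional Brownian bridge. The finite-dimensional limits follow from the combinatorial central limit theorem (Hoeffding, 1951), and tightness of each coordinate from Billingsley (1968, Theorem 24.1).

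To show that a change is missed, it suffices to show that (2) still holds in its presence. In that case $T_n$ has the same limit $\sup_{[\varepsilon,1-\varepsilon]}|\mathbb B(t)|^2/\{t(1-t)\}$ with or without the change. This limit has a continuous distribution function (Tsirelson, 1975), so the power tends to $\alpha$. Moreover $\mathbb B$ has full support, so with positive probability the supremum is not attained in a small neighbourhood of $\theta$. Hence $\hat\tau_n/n$ is inconsistent.

### 2.2 A Uniform Guarantee for the Lepage Statistic

For a weight $\vartheta\in(0,1)$, let $H=\vartheta F+(1-\vartheta)G$ and $D=(F-G)\circ H^{-1}$, with $D(0)=D(1)=0$. Then $F-G=D\circ H$. Integration by parts expresses the two contrasts of Ross (2021) as

$$
\delta_U=\int H\,d(F-G)=-\int_0^1D,\qquad
\delta_M=\int\big(H-\tfrac12\big)^2d(F-G)=-2\int_0^1\big(u-\tfrac12\big)D(u)\,du .
$$

**Proposition 1 (Size of the contrasts).** *Let $(F,G)\in\mathcal P(\kappa)$. There is $u_*\in[0,1]$ such that $(u-u_*)D(u)$ does not change sign and, for $0<\eta\le1$,*

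$$
\int_0^1|D(u)|\,|u-u_*|^\eta\,du\ge\kappa^{2+\eta}/6 .
$$

*In particular, $|\delta_U|+|\delta_M|\ge\kappa^3/3$.*

*Proof.* Where it is nonzero, $F(x)-G(x)$ has the sign of the affine function $x-(x-\mu)/\sigma$. This gives a crossing point $u_*$, which may be an endpoint.

The functions $F\circ H^{-1}=u+(1-\vartheta)D$ and $G\circ H^{-1}=u-\vartheta D$ are nondecreasing. Hence $D$ is Lipschitz, with $-1/(1-\vartheta)\le D'\le1/\vartheta$. The graph of $|D|$ therefore lies above a triangle of height $\kappa$ and base $\vartheta\kappa+(1-\vartheta)\kappa=\kappa$.

Since $D(u_*)=0$, this triangle lies on one side of $u_*$. Let $t\le\kappa$ be the distance of a point $u$ of the base from the end nearer to $u_*$. Then $|u-u_*|^\eta\ge\kappa^{\eta-1}t$. The triangle has area $\kappa^2/2$ and its centroid has $t\ge\kappa/3$, which proves the first inequality.

The second follows by taking $\eta=1$, since $\int(u-u_*)D=-\delta_M/2-(\tfrac12-u_*)\delta_U$. ∎

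The nonzero-contrast assumption of Ross (2021) thus holds for every location-scale change with $F\ne G$. The property used is that some combination of the score derivatives changes sign at $u_*$. We record this in a general form.

**Proposition 2 (Uniform consistency).** *Let $\phi:[0,1]\to\mathbb R^d$ be Lipschitz and let $0<\eta\le1$. Suppose that there is a bounded map $w$ such that, for each $u\in[0,1]$ and almost every $v$,*

$$
\operatorname{sgn}(v-u)\,\langle w(u),\phi'(v)\rangle\ge|v-u|^\eta .
\tag{3}
$$

*Standardise the scores $\phi(r/n)$, after deleting coordinates that are affine combinations of the others. The resulting system resolves $\kappa_n$ whenever $n\kappa_n^{4+2\eta}\to\infty$. In particular, the Lepage statistic resolves $\kappa_n$ whenever $n\kappa_n^6\to\infty$.*

*Proof.* Deleting redundant coordinates and applying an invertible affine map both preserve (3), with a new $w$. We may therefore assume that $\int\phi=0$, that $\int\phi\phi^{\mathsf T}=I$, and that $a_n(r)=\phi(r/n)+O(1/n)$.

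Take $\vartheta=\theta_n$ and put $\delta=\int\phi(H)\,d(F-G)=-\int D\phi'$. By (3) and Proposition 1,

$$
|\langle w(u_*),\delta\rangle|\ge\kappa_n^{2+\eta}/6,
$$

so $\sqrt n|\delta|\to\infty$.

Let $\hat H$ be the pooled empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, applied to each segment, gives $\|\hat H-H\|=O_p(n^{-1/2})$. Hence $S_k=\sum_{i\le k}\phi(H(Y_i))+O_p(\sqrt n)$, uniformly in $k$. The summands are bounded and independent, with mean $(1-\theta_n)\delta$ before the change and $-\theta_n\delta$ after it. Put $g(t)=\min(t,\theta_n)-t\theta_n$. Kolmogorov's inequality gives

$$
\sqrt{Q_k}=\sqrt{n-1}\,|\delta|\,\frac{g(t)}{\sqrt{t(1-t)}}+O_p(1),\qquad t=k/n,
\tag{4}
$$

uniformly in $t\in[\varepsilon,1-\varepsilon]$ and in $(F,G)$. The function $g(t)/\sqrt{t(1-t)}$ has a well-separated maximum at $\theta_n$, and the null quantiles of $T_n$ are bounded by (2). Both conclusions follow.

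For the Lepage statistic, take $\phi(v)=(v,v^2/2)$, $w(u)=(-u,1)$ and $\eta=1$. ∎

### 2.3 Lower Bounds

We now allow arbitrary scores and look for a difference $D$ that crosses zero once but is nearly orthogonal to all of them. Write $\varphi(u)=a_n(\lceil nu\rceil)$. Let $\varphi^*(u)$ be the supremum of the averages of $|\varphi|$ over subintervals of $[0,1]$ containing $u$.

Consider a grid $u_j=u_0+jh$, for $0\le j\le N+1$, with $J=[u_0-h,u_{N+1}+h]\subset[0,1]$. Let $v_j$ be the average of $\varphi$ over the cell $I_j=(u_{j-1},u_j]$. For $1\le j\le N$ put

$$
\Delta_j=v_j-v_{j+1},\qquad b_j=\varphi^*(u_{j-1})+\varphi^*(u_j)+\varphi^*(u_{j+1}).
$$

Call $c\in\mathbb R^N$ *single-crossing* if $\sum|c_j|=1$ and, for some $k$, we have $c_j\le0$ for $j\le k$ and $c_j\ge0$ for $j>k$.

The first lemma turns such a vector into a scale change. It is proved in Appendix A.

**Lemma 1 (Hiding a change).** *Fix a score system and an integer $m$. For each large $n$, take a grid and a single-crossing $c$ with at most $m$ nonzero entries. Suppose that*

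$$
h\sqrt n\to\infty,\qquad \int_J|\varphi|^2\to0,\qquad \sum_j|c_j|b_j=O(1),\qquad h\sqrt n\,\Big|\sum_jc_j\Delta_j\Big|=O(1).
$$

*Then the system misses $\lambda_nh/m$ for every positive sequence $\lambda_n\to0$.*

The second lemma supplies the vector. It is proved in Appendix B.

**Lemma 2 (Cancellation with one crossing).** *For each $d\ge2$ there are constants $\Gamma$ and $N_0$ with the following property. Let $N\ge N_0$, let $v_1,\dots,v_{N+1}\in\mathbb R^d$, and put $\Delta_j=v_j-v_{j+1}$. Let $b_j\ge\max(|v_j|,|v_{j+1}|)$ satisfy $\sum_{j=1}^Nb_j\le N$. Then some single-crossing $c$ with at most $d+2$ nonzero entries satisfies*

$$
\sum_j|c_j|b_j\le3,\qquad \Big|\sum_jc_j\Delta_j\Big|\le3\Gamma N^{-1-2/d}.
$$

**Proposition 3 (Lower bound for arbitrary scores).** *Let $d\ge2$. Every system of at most $d$ scores misses every sequence $\kappa_n=o(n^{-d/(4d+4)})$.*

*Proof.* Put $N=\lceil n^{d/(4d+4)}\rceil$. Choose integers $K\to\infty$ with $K\le\log n$ and $K^2(N+4)(d+2)\kappa_n\le1$.

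We have $\int|\varphi|^2\le d$, so the Hardy–Littlewood maximal inequality gives $\int(\varphi^*)^2\le C$. Hence some interval $J'=[t,t+1/K]$ has $\int_{J'}(\varphi^*)^2\le C/K$. By Cauchy–Schwarz, also $\int_{J'}\varphi^*\le C/K$.

Set $h=1/\{K(N+4)\}$ and $u_j=t+(j+1+\xi)h$ with $\xi\in[0,1]$. Then $J\subset J'$, so $\int_J|\varphi|^2\to0$. The average of $\sum_j\varphi^*(u_j)$ over $\xi$ is at most $h^{-1}\int_{J'}\varphi^*\le CN$. We can therefore choose $\xi$ so that $\sum_jb_j\le CN$.

Divide the $v_j$ and $b_j$ by this constant, add zero coordinates if there are fewer than $d$ scores, and apply Lemma 2. The resulting $c$ has $\sum|c_j|b_j=O(1)$ and

$$
h\sqrt n\,\Big|\sum_jc_j\Delta_j\Big|\le C\sqrt n\,N^{-2-2/d}\le C .
$$

Also $h\sqrt n\to\infty$, since $N\le n^{1/4}+1$. Lemma 1 applies with $m=d+2$ and $\lambda_n=1/K$, and $\lambda_nh/m\ge\kappa_n$. ∎

For $d=2$ this bound is $n^{-1/6}$, so the Lepage statistic is rate-optimal among all pairs of scores. Adding conventional scores does not help.

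**Proposition 4 (Smooth scores).** *Consider a system of any fixed number of scores. Suppose that $a_n(r)=\phi_n(r/n)$ whenever $r/n$ lies in a fixed open interval $I$, where $\phi_n$, $\phi_n'$ and $\phi_n''$ are uniformly bounded on $I$. Then the system misses every $\kappa_n=o(n^{-1/6})$. If the $\phi_n$ are also affine on $I$, it misses every $\kappa_n\to0$.*

*Proof.* Take $N=2$ and $c=(-\frac12,\frac12)$, with the grid centred in $I$ and $h\to0$. Then $\int_J|\varphi|^2=O(h)$. The $b_j$ are bounded, because short intervals containing a grid point lie in $I$ and averages over long intervals are controlled by $\int|\varphi|^2=d$. Moreover

$$
\sum_jc_j\Delta_j=-\tfrac12(v_1-2v_2+v_3)=O(h^2+1/n).
$$

Lemma 1 with $h=n^{-1/6}$ proves the first claim. In the affine case the $h^2$ term is absent, and we take $h=\max(\sqrt{\kappa_n},n^{-1/6})$ and $\lambda_n=2\sqrt{\kappa_n}$. ∎

The first claim covers combinations of the usual normal, Savage, Klotz and polynomial scores. The second covers the Mann–Whitney and Ansari–Bradley pair, since both scores are affine below the median rank. Ross (2021) found the Mood and Ansari–Bradley versions to behave similarly in simulations, but only the Mood version has a uniform rate.

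### 2.4 Improving on the Lepage Statistic

By Proposition 4, any improvement must use scores that are irregular on every interval. Such scores can be built by iterating affine maps.

The maps below are those that Logunov and Zakharov (2025) used for a point-line distance problem, taken in higher dimension. The three-score example adapts the idea behind vertical curves of large Hausdorff dimension in the Heisenberg group (Antonelli and Young, 2024; see also Kozhevnikov, 2011). The second example starts from the standard encoding of comparisons by binary prefixes; see Forster et al. (2003) for the margins of such embeddings.

**Proposition 5 (Fractal scores).** *There is a Lipschitz $\phi$ satisfying (3) with $d=3$ and some $\eta<1$. For all large $d$ there is one with at most $d$ coordinates and $\eta\le Cd^{-1/3}\log d$.*

*Proof.* For $\omega=(x,y,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, define

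$$
\mathcal K(\omega,\omega')=z'-z-\langle y,x'-x\rangle .
$$

Given points $\omega_i=(x_i,y_i,z_i)$ for $0\le i<B$, and $0<r\le1/2$, put

$$
\Psi_i(\omega)=(x_i+rx,\ y_i+ry,\ z_i+r\langle y_i,x\rangle+r^2z).
$$

Direct expansion gives

$$
\mathcal K(\Psi_i\omega,\Psi_{i'}\omega')=\mathcal K(\omega_i,\omega_{i'})+r\langle y_{i'}-y_i,x'\rangle-r\langle y,x_{i'}-x_i\rangle+r^2\mathcal K(\omega,\omega').
\tag{5}
$$

For each digit sequence $i_1,i_2,\dots$, the points $\Psi_{i_1}\cdots\Psi_{i_j}(0)$ converge geometrically. Their limits form a bounded set $\Omega=\bigcup_i\Psi_i(\Omega)$. Fix a base-$B$ expansion of each $u\in[0,1]$, and let $\omega(u)=(x(u),y(u),z(u))$ be the corresponding limit.

Suppose that, for some $\zeta>0$,

$$
\operatorname{sgn}(i'-i)\,\mathcal K(\Psi_i\omega,\Psi_{i'}\omega')\ge\zeta\qquad\text{for all }i\ne i'\text{ and }\omega,\omega'\in\Omega .
\tag{6}
$$

Define $\eta$ by $r^2=B^{-\eta}$. If $u\ne v$ share exactly $j$ leading digits, then $|u-v|\le B^{-j}$. By (5), each shared digit multiplies $\mathcal K$ by $r^2$. Hence

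$$
\operatorname{sgn}(v-u)\,\mathcal K(\omega(u),\omega(v))\ge\zeta r^{2j}\ge\zeta|v-u|^\eta .
$$

Now $\mathcal K(\omega(u),\omega(v))$ is a linear combination of $1$, $x(v)$ and $z(v)$, with bounded coefficients depending on $u$. Thus $\phi(v)=\int_0^v(1,x(t),z(t))\,dt$ satisfies (3) with $m+2$ coordinates. It remains to arrange (6).

*Three scores.* Take $m=1$ and the curve

$$
\omega^\circ(t)=\Big(t(1-t),\ \frac t2,\ t+\frac12\int_0^tq(1-2q)\,dq\Big),\qquad 0\le t\le1 .
$$

Along this curve,

$$
k(s,t):=\mathcal K(\omega^\circ(s),\omega^\circ(t))=t-s+\frac12\int_s^t(q-s)(1-2q)\,dq .
$$

We have $\partial_tk\ge1-|t-s|/2$ and $\partial_sk<0$. It follows that

$$
\operatorname{sgn}(t-s)\,k(s,t)\ge|t-s|-|t-s|^2/4,\qquad |k|\le k(0,1)=-k(1,0)=11/12 .
$$

Put $\omega_i=\omega^\circ(i/B)$ and $r^2=21/(20B)$, so that $\eta<1$, and let $B$ be large. On $\Omega$ we have $|x|,|y|\le1$. With $\Delta=|i-i'|/B$, the two middle terms of (5) therefore total at most $2r\Delta$ in absolute value.

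By (5), the supremum $\mathcal K^*$ of $|\mathcal K|$ on $\Omega^2$ satisfies $\mathcal K^*\le11/12+2r+r^2\mathcal K^*$. So $\mathcal K^*\le11/12+o(1)$ as $B\to\infty$. The function $\Delta(1-2r-\Delta/4)$ is increasing on $[0,1]$, so the left side of (6) is at least

$$
\Delta(1-2r-\Delta/4)-r^2\mathcal K^*\ \ge\ \frac1B\Big(1-\frac{21}{20}\cdot\frac{11}{12}-o(1)\Big).
$$

This is positive for large $B$.

*Many scores.* Let $B=2^L$ and identify each $i$ with its $L$ binary digits $\epsilon_1(i),\dots,\epsilon_L(i)$. Assign orthonormal vectors to the nonempty binary words of length at most $L$. Let $e_j(i)$ be the vector of the first $j$ digits of $i$, and let $\bar e_j(i)$ be the vector of the same word with its last digit reversed. The unit vectors

$$
\tilde x_i=L^{-1/2}\sum_je_j(i),\qquad \tilde y_i=L^{-1/2}\sum_j\{1-2\epsilon_j(i)\}\,\bar e_j(i)
$$

satisfy $\langle\tilde y_i,\tilde x_{i'}\rangle=\operatorname{sgn}(i'-i)/L$, since only the first differing digit contributes.

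By the lemma of Johnson and Lindenstrauss (1984), there is a linear map $\Pi$ into $\mathbb R^m$, with $m\le CL^2\log(2B)\le C'L^3$, which changes all inner products among these $2B$ vectors by at most $1/(4L)$. Put $\omega_i=(\Pi\tilde x_i,-\Pi\tilde y_i,0)$. Then $\operatorname{sgn}(i'-i)\mathcal K(\omega_i,\omega_{i'})\ge1/(2L)$ for $i\ne i'$.

The set $\Omega$ is bounded by an absolute constant, so the other terms of (5) total at most $Cr$. Hence (6) holds with $r=c_0/L$ for a small absolute constant $c_0$. This gives $\eta=2\log_2(L/c_0)/L$. Finally, take $L$ to be a small multiple of $d^{1/3}$. ∎

Propositions 2 and 5 give $\beta_2\ge1/6$, $\beta_3>1/6$ and $\beta_d\ge1/(4+2\eta)\ge1/4-\eta/8$. Together with Proposition 3, this proves (1).

## 3 An Example for Wild Binary Segmentation

The preceding bounds concern ranks computed on the whole sequence. WBS-Lepage instead computes the Lepage statistic $L^k_{s,e}$ from the ranks within each sampled interval $[s,e]$ of length at least 10. It reports changes only if the maximum $T^{\mathrm{WBS}}_{1,n}$ exceeds its null $(1-\alpha)$ quantile $\gamma(n)$. The next example shows that the exponent $1/6$ persists however many intervals are used.

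For $1/n\le p<1$, let $X_1,\dots,X_n$ be independent with the symmetric unimodal density

$$
f(x)=\begin{cases}p/2,&|x|\le1,\\[2pt] (1-p)/(2n^3|x|),&1<|x|\le e^{n^3},\end{cases}
$$

which is zero elsewhere. Put $Y_i=X_i$ for $i\le\tau$ and $Y_i=2X_i$ for $i>\tau$. This change has size at least $F(1)-F(1/2)=p/4$.

**Proposition 6 (Searching over intervals).** *Let any number of intervals be chosen independently of the data.*

*(a) In the example above, if $np^6\to0$ then*

$$
\max_{s\le k<e}\big|L^k_{s,e}(Y)-L^k_{s,e}(X)\big|\xrightarrow{p}0,
$$

*where the maximum covers all intervals of length at least 10. Consequently, for every fixed $t>0$,*

$$
\Pr\{T^{\mathrm{WBS}}_{1,n}(Y)>\gamma(n)+t\}\le\alpha+o(1).
$$

*(b) Suppose that $(F_n,G_n)\in\mathcal P(\kappa_n)$ and $n\kappa_n^6/\log n\to\infty$. Suppose also that, for some $c>0$ and with probability tending to one, a chosen interval contains at least $cn$ observations on each side of the change. Then $\Pr\{T^{\mathrm{WBS}}_{1,n}>\gamma(n)\}\to1$.*

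The proof is in Appendix C. The change reorders only a central block containing a fraction $p$ of the observations. Symmetry cancels its first-order effect on smooth scores, leaving a contrast of order $p^3$.

Heavy tails are not essential. The same proof applies to the normal mixture $(1-p)N(0,1)+\frac p2N(-b,b^6)+\frac p2N(b,b^6)$ with $b=n^{-3}$, when the scale is multiplied by $1+b$.

## 4 Conclusion

Restricting attention to location and scale changes is enough to give the Mann–Whitney and Mood statistic a uniform guarantee, at the rate $n^{-1/6}$. This rate cannot be improved with two scores, or with any fixed number of smooth scores. Irregular scores do improve it, but the limit of that improvement is the exponent $1/4$, well short of the Kolmogorov–Smirnov exponent $1/2$.

These are worst-case results, and the difficult distributions depend on $n$. They do not conflict with the good performance of Lepage statistics for fixed regular densities. The fractal scores are intended to locate the barrier rather than for practical use.

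Two questions remain open. We have not determined $\beta_d$ for any individual $d\ge3$. Also, our lower bound for arbitrary scores concerns the full-sequence statistic, while the bound for searches over subintervals is proved only for the Lepage statistic.

## Appendix A Proof details for Lemma 1

We first hide a single-crossing change on $[0,1]$, and then transform it into a doubling of scale.

**The change.** Write $\lambda=\lambda_n$ and put $c_0=c_{N+1}=0$. Let $D$ be the piecewise linear function with $D(u_j)=\lambda hc_j$ which vanishes outside $[u_0,u_{N+1}]$. Its slope on $I_j$ is $s_j=\lambda(c_j-c_{j-1})$, so $|s_j|\le\lambda$. Also $\|D\|\ge\lambda h/m$. Draw the observations before and after the change from

$$
F_0(u)=u+(1-\theta_n)D(u),\qquad G_0(u)=u-\theta_nD(u).
$$

Their pooled distribution is uniform.

**A coupling.** Let $\mathcal A=\bigcup_{c_j\ne0}(I_j\cup I_{j+1})$, which consists of at most $2m$ cells. Both densities equal one outside $\mathcal A$. Since $D$ vanishes at the ends of each component of $\mathcal A$, both distributions give each component a mass equal to its length.

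Form $Y^0$ by replacing each observation in $\mathcal A$ with an independent uniform draw from the same component. Then $Y^0$ is an i.i.d. uniform sample, and observations outside $\mathcal A$ keep their ranks. Define

$$
\Sigma_k=\sum_{i\le k,\;Y_i\in\mathcal A}a_n(R_i),
$$

and define $\Sigma_k^0$ and $S_k^0$ from $Y^0$ in the same way as $\Sigma_k$ and $S_k$. Then $S_k-S_k^0=\Sigma_k-\Sigma_k^0$ and $\Sigma_n=\Sigma_n^0$. We will show that

$$
\max_k|\Sigma_k-(k/n)\Sigma_n|=o_p(\sqrt n).
\tag{7}
$$

The same argument with $\lambda=0$ applies to $\Sigma^0$. Together these give $\max_k|S_k-S_k^0|=o_p(\sqrt n)$, so that (2) holds under the change.

**Proof of (7).** Let $n_j(k)$ count the $i\le k$ with $Y_i\in I_j$, and put $n_j=n_j(n)$. With $\hat H$ the pooled empirical distribution function, the scores in cell $j$ have sum and sum of squares

$$
A_j=n\int_{\hat H(u_{j-1})}^{\hat H(u_j)}\varphi,\qquad V_j=n\int_{\hat H(u_{j-1})}^{\hat H(u_j)}|\varphi|^2 .
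$$

Since $\|\hat H(u)-u\|=O_p(n^{-1/2})$ and $h\sqrt n\to\infty$, with probability tending to one these ranges of integration all lie in $J$. Hence $\max_jV_j=o_p(n)$.

Both densities are constant on $I_j$. Conditionally on the cell memberships, the ranks in that cell therefore appear in uniformly random order. For a random ordering of $q$ vectors $x_i$, the centred partial sums $P_i$ satisfy $E\max_i|P_i|^2\le C\sum|x_i|^2$. This follows from Doob's inequality for the martingale $P_i/(q-i)$, $i\le q/2$, and by symmetry for the other half. Thus, uniformly in $k$,

$$
\sum_{i\le k,\;Y_i\in I_j}a_n(R_i)=\frac{n_j(k)}{n_j}A_j+O_p(\sqrt{V_j}).
$$

Next, $En_j(k)=h\{k+ns_jg(k/n)\}$, with $g$ as in (4). Kolmogorov's inequality gives

$$
\frac{n_j(k)}{n_j}=\frac kn+s_jg(k/n)+O_p(n_j^{-1/2})
$$

uniformly in $k$. Also $|A_j|\le\sqrt{n_jV_j}$. Summing over the cells of $\mathcal A$, and then summing by parts, we obtain

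$$
\Sigma_k-\frac kn\Sigma_n=\lambda\,g(k/n)\sum_jc_j(A_j-A_{j+1})+o_p(\sqrt n).
$$

By the definition of $\varphi^*$,

$$
|A_j-nhv_j|\le n\sum_{i\in\{j-1,j\}}|\hat H(u_i)-u_i|\,\varphi^*(u_i).
$$

It follows that

$$
\sum_jc_j(A_j-A_{j+1})=nh\sum_jc_j\Delta_j+O_p\Big(\sqrt n\sum_j|c_j|b_j\Big)=O_p(\sqrt n).
$$

Since $\lambda\to0$, this proves (7).

**Conversion to a scale change.** There is $u_*\in(0,1)$ with $D\le0$ to its left and $D\ge0$ to its right. Replace $D$ by $D+n^{-2}u(1-u)(u-u_*)$, and call the resulting distributions $\tilde F$ and $\tilde G$. They have positive densities for large $n$, and $\|\tilde F-\tilde G\|\ge\lambda h/m$. The law of the sample changes by $O(1/n)$ in total variation, so (2) still holds.

The map $\chi=\tilde G^{-1}\circ\tilde F$ is an increasing homeomorphism of $(0,1)$. It satisfies $\chi(u)>u$ for $u>u_*$ and $\chi(u)<u$ for $u<u_*$. We use the standard conjugacy of such a map with $x\mapsto2x$.

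Choose $v>u_*$, let $\psi$ map $[1,2]$ affinely onto $[v,\chi(v)]$, and extend $\psi$ to $(0,\infty)$ by $\psi(2x)=\chi(\psi(x))$. The forward iterates of $v$ tend to $1$ and the backward iterates tend to $u_*$, so $\psi$ maps $(0,\infty)$ onto $(u_*,1)$. Proceed in the same way on the negative half-line, and set $\psi(0)=u_*$. Then $\psi:\mathbb R\to(0,1)$ is an increasing homeomorphism.

The distributions $F=\tilde F\circ\psi$ and $G=\tilde G\circ\psi$ satisfy $G(2x)=F(x)$. They have the same Kolmogorov distance and the same rank law as $\tilde F$ and $\tilde G$. ∎

## Appendix B Proof details for Lemma 2

Put $\gamma=\Gamma N^{-1-2/d}$, where $\Gamma$ is chosen below. Take $N_0$ large enough that $\gamma N\le1$ and $N\ge16d$. Let $s_{kj}=-1$ for $j\le k$ and $s_{kj}=1$ for $j>k$.

It suffices to find $k$ and a probability vector $\pi$ with

$$
\Big|\sum_j\pi_js_{kj}\Delta_j\Big|+\gamma\sum_j\pi_jb_j\le3\gamma .
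\tag{8}
$$

Indeed, Carathéodory's theorem in $\mathbb R^{d+1}$ reduces the support of $\pi$ to $d+2$ points without changing either sum. We then take $c_j=\pi_js_{kj}$.

Suppose that (8) always fails. By the minimax theorem, for each $k$ there is $w_k$ with $|w_k|\le1$ and

$$
s_{kj}\langle w_k,\Delta_j\rangle\ge\gamma(3-b_j)\qquad\text{for all }j .
\tag{9}
$$

Call $j$ *good* if $b_j\le2$. At least $N/2$ indices are good, and for these the right side of (9) is at least $\gamma$.

**Bounding the total variation.** Let $j_-$ and $j_+$ be the first and last good indices. For good $k$, telescoping gives

$$
\sum_{j=j_-}^{j_+}s_{kj}\langle w_k,\Delta_j\rangle=\langle w_k,\,2v_{k+1}-v_{j_-}-v_{j_++1}\rangle\le8 .
$$

By (9), the negative parts of these terms total at most $\gamma\sum b_j\le1$. Therefore $\sum_{j\text{ good}}|\langle w_k,\Delta_j\rangle|\le10$.

**Changing coordinates.** Among the $w_k$ with $k$ good, choose a basis $w_{k_1},w_{k_2},\dots$ of their span that has maximal volume. By Cramer's rule, each of these $w_k$ has a coefficient vector $\ell_k$ in this basis with entries in $[-1,1]$. Put $q_j=(\langle w_{k_i},\Delta_j\rangle)_i$, and pad both $\ell_k$ and $q_j$ with zeros to length $d$. Then

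$$
\langle w_k,\Delta_j\rangle=\langle\ell_k,q_j\rangle,\qquad|\ell_k|\le\sqrt d,\qquad\sum_{j\text{ good}}\|q_j\|\le10d .
$$

At least $N/4$ good indices therefore have $0<\|q_j\|\le40d/N$. For these indices, $x_j=q_j/\|q_j\|$ lies on the boundary of $[-1,1]^d$. Retain at least $N/(8d)$ of them for which the $x_j$ lie on one facet. For retained $j$ and $k$,

$$
s_{kj}\langle\ell_k,x_j\rangle\ge\gamma N/(40d).
$$

Apply this with $k$ the retained index preceding $j$. It shows that each retained $x_j$ after the first is at distance at least $\rho=\gamma N/(40d^{3/2})\le1$ from the convex hull of the earlier ones.

**Counting caps.** We finish with a volume argument of the kind used in polytope approximation (Dudley, 1974). Work in the $(d-1)$-dimensional affine hull of the facet.

By separation, the unit ball centred at $x_j$ contains a cap of height $\rho$ that misses the unit balls centred at all earlier points. This cap contains a cone of height $\rho$ and base radius $\sqrt\rho$, so its volume is at least $c_d\rho^{d/2}$ for some $c_d>0$. The caps are disjoint and lie in a cube of side 4. Hence

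$$
4^{d-1}\ \ge\ \frac{N}{16d}\,c_d\,\rho^{d/2}\ =\ \frac{c_d}{16d}\Big(\frac{\Gamma}{40d^{3/2}}\Big)^{d/2}.
$$

This is a contradiction once $\Gamma$ is large enough in terms of $d$. ∎

## Appendix C Proof details for Proposition 6

For a triple $s\le k<e$, write $\ell=e-s+1$, $n_1=k-s+1$, $n_2=e-k$ and $n_*=\min(n_1,n_2)$. The standardised Lepage scores have the form $\phi_\ell(r/\ell)$, where the first two derivatives of $\phi_\ell$ are bounded uniformly in $\ell$.

Let $S$ and $S^0$ be the score sums over $[s,k]$, computed from the within-interval ranks of $Y$ and $X$ respectively. The Lepage statistic is $|S|^2$ multiplied by $(\ell-1)/(n_1n_2)\le2/n_*$. All bounds below are uniform over triples.

**The null statistic.** Let $\hat F_1$ and $\hat F_2$ be the empirical distribution functions of $X$ on $[s,k]$ and $[k+1,e]$. Summation by parts gives

$$
|S^0|\le C\frac{n_1n_2}{\ell}\|\hat F_1-\hat F_2\|\le Cn_*\big(\|\hat F_1-F\|+\|\hat F_2-F\|\big).
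$$

The DKW inequality and a union bound make this $O_p(\sqrt{n_*\log n})$. It is also at most a constant times the maximum of the submartingale $\sup_x|\sum_{i\le j}\{I(X_i\le x)-F(x)\}|$. That maximum is $O_p(\sqrt n)$ by the Doob and DKW inequalities. Thus

$$
|S^0|=O_p\big(\min\{\sqrt{n_*\log n},\sqrt n\}\big).
\tag{10}
$$

**Part (a).** Call $i$ *central* if $|X_i|\le1$. With probability $1-O(1/n)$, every other observation has $|X_i|>2$, and no two of them have moduli within a factor of two. On this event, passing from $X$ to $Y$ can reverse the order of two observations only if both are central. In each interval, the central observations then occupy the same block of consecutive ranks, and all other ranks are unchanged.

Only intervals with $s\le\tau<e$ are affected. Let $m$ be the number of central observations in such an interval, and let $m_*$ be the number on the shorter side of $k$. Put $\rho=\max_{s\le\tau<e}m/\ell$. The running proportions of central observations on either side of $\tau$ are reverse martingales with mean $p$. Doob's inequality therefore gives $\rho=O_p(p)$.

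Define

$$
W=\sum\{I(Y_i>Y_j)-I(X_i>X_j)\},
$$

where the sum is over central $i\in[s,k]$ and central $j\in[k+1,e]$. The total change in rank is $W$ on the left of $k$ and $-W$ on the right. The scores over the whole interval sum to zero, so $|S-S^0|$ can be computed on the shorter side. A Taylor expansion about a point of the central block gives

$$
|S-S^0|\le C|W|/\ell+Cm_*\rho^2 .
$$

Conditionally on which indices are central, the central $X_i$ are independent and symmetric, so $W$ has mean zero. Changing one of them alters $W$ by at most $2m$ on the shorter side, and by at most $2m_*$ on the longer side. The bounded differences inequality, Hoeffding's inequality and a union bound show that, with probability tending to one,

$$
|W|\le Cm\sqrt{m_*\log n},\qquad m_*\le pn_*+C\sqrt{n_*\log n}
$$

for all triples. Therefore

$$
|S-S^0|=O_p\big(p\sqrt{n_*\log n}+p^3n_*\big).
$$

Combining this with (10),

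$$
|L^k_{s,e}(Y)-L^k_{s,e}(X)|\le\frac{2}{n_*}\big(2|S^0||S-S^0|+|S-S^0|^2\big)=O_p\big(p\log n+p^3\sqrt n+p^6n\big).
$$

This tends to zero when $np^6\to0$. The statement about $T^{\mathrm{WBS}}_{1,n}$ follows because $X$ contains no change.

**Part (b).** By (10), the null maximum is $O_p(\log n)$, so $\gamma(n)=O(\log n)$. Condition on the chosen intervals and take one with at least $cn$ observations on each side of $\tau$. Proposition 1 and (4), applied to that interval, give

$$
\sqrt{L^\tau_{s,e}}\ge c'\sqrt n\,\kappa_n^3-O_p(1)
$$

for some $c'>0$. This exceeds $\sqrt{\gamma(n)}$ with probability tending to one. ∎
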